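# The Finishing Step of LASVM Can Ruin an Accurate Classifier for Order $C/\tau$ Epochs

Claude

*Autonomous unpublished manuscript*

## Abstract

LASVM visits the training examples, drops those that do not look like support vectors, and finishes by solving the SVM problem on the rest. In experiments, one epoch is about as accurate as the full SVM. How large can the difference be?

We show that it can be arbitrarily close to one. For every sufficiently large $C$ and sufficiently small tolerance $\tau$, we construct a fixed planar distribution, with a linear kernel and a tiny ridge, on which the SVM has test error at most $\varepsilon$. For most sample sizes, with probability at least $1-\varepsilon$, LASVM returns a classifier with error at least $1-\varepsilon$ after any number of epochs up to $c(\varepsilon)\,C/\tau$. The finishing step causes the damage. We also prove an upper bound for a variant that samples with replacement and repeats clipped searches: after order $(C/\tau)\log(1/\tau)$ epochs, its finishing step is idle at most stopping times.

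## 1. Introduction

Online kernel classifiers save time and memory by forgetting examples. LASVM (Bordes et al., 2005) forgets an example when its coefficient is zero and it lies beyond the current margin by a safety allowance. A final optimization then treats the remaining examples as if they were the whole training set.

Bordes et al. (2005, Section 5.3) ask for an estimate of the expected difference between the test errors after one epoch and after many. Their model is stochastic gradient descent, where one well tuned pass is asymptotically as good as exact optimization (Murata and Amari, 1999; Bottou and LeCun, 2005). Does LASVM enjoy a similar property?

The answer is negative, even if one allows many epochs.

- Section 2 recalls the algorithm and the existing guarantees.
- Section 3 describes a distribution on which, for large $C$, small $\tau$ and most sample sizes, LASVM misclassifies nearly every example while the SVM classifies nearly every example correctly. The failure lasts for order $C/\tau$ epochs. The distribution does not depend on the sample size.
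- Section 4 shows that this duration is optimal up to a factor $\log(1/\tau)$, when the later iterations sample with replacement and repeat clipped searches.
- Section 5 discusses the scope of these results. The appendices contain the proofs.

## 2. Direction Searches and LASVM

### 2.1 Direction Searches

Given examples $(x_k,y_k)$ with $y_k=\pm1$, the SVM maximizes

$$W(\alpha)=\sum_k\alpha_ky_k-\frac12\sum_{k,l}\alpha_k\alpha_lK_{kl}\quad\text{with}\quad\sum_k\alpha_k=0,\quad 0\le y_k\alpha_k\le C .$$

The gradients are $g_k=y_k-\sum_l\alpha_lK_{kl}$. We call $|\alpha_k|$ the *mass* of example $k$, and say that $k$ is *saturated* when its mass is $C$. The *upward room* and *downward room* of $k$ are the distances from $\alpha_k$ to its upper and lower bounds.

A pair $(i,j)$ is *$\tau$-violating* when $i$ has upward room, $j$ has downward room, and the *violation* $g_i-g_j$ exceeds $\tau$. A *search* on this pair adds $\lambda$ to $\alpha_i$ and subtracts it from $\alpha_j$. Its *size* $\lambda$ is the minimum of the two rooms and of $(g_i-g_j)/\kappa_{ij}$, where $\kappa_{ij}=K_{ii}+K_{jj}-2K_{ij}$.

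The search is *free* when this last quantity attains the minimum, and *clipped* otherwise. Afterwards $g_i\ge g_j$, with equality for a free search. The objective increases by

$$\Delta W\ \ge\ \tfrac12\lambda\,(g_i-g_j)\ \ge\ \tfrac12\kappa_{ij}\lambda^2, \tag{1}$$

where the gradients are taken before the search. Every sequence of such searches is finite (Keerthi and Gilbert, 2002; Takahashi and Nishi, 2003). A feasible $\alpha$ with no $\tau$-violating pair in the training set is a *$\tau$-approximate SVM solution*.

### 2.2 Online Iterations and Finishing Step

LASVM keeps a set $\mathcal S$ outside which all coefficients vanish. Among the examples of $\mathcal S$ with upward room, the one with the largest gradient $g_{\max}$ will be called the *top*. Among those with downward room, the one with the smallest gradient $g_{\min}$ will be called the *bottom*. The classifier is the sign of

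$$\hat y(x)=\sum_k\alpha_kK(x,x_k)+b,\qquad b=(g_{\max}+g_{\min})/2 .$$

> **PROCESS($k$)**
> 1) Do nothing if $k\in\mathcal S$. Otherwise add $k$ to $\mathcal S$.
> 2) Form the pair ($k$, bottom) if $y_k=+1$, or (top, $k$) if $y_k=-1$. Search on it if it is $\tau$-violating.
>
> **REPROCESS**
> 1) Return at once if (top, bottom) is not $\tau$-violating. Otherwise search on it.
> 2) Remove from $\mathcal S$ the massless positive examples with $g_k\le g_{\min}$ and the massless negative examples with $g_k\ge g_{\max}$.

The algorithm starts from $\alpha=0$ with a small *seed* in $\mathcal S$. An *online iteration* calls PROCESS on one example and then calls REPROCESS. The *finishing step* calls REPROCESS until $g_{\max}-g_{\min}\le\tau$.

Our training set consists of a seed of $k_0$ independent examples from each class, and of $n$ further independent examples. The first epoch visits the latter in the order in which they were drawn, which is equivalent to shuffling them. Ties are broken by any fixed rule that depends only on the past of the run.

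**Earlier Guarantees** Bordes et al. (2005, Theorem 18) prove that unlimited online iterations reach an approximate SVM solution. Dual ascent also yields regret bounds (Shalev-Shwartz and Singer, 2007). Bordes et al. (2008) apply such bounds to a relative of LASVM, and Usunier et al. (2010) give averaged accuracy guarantees for incremental SVMs. These results concern the online iterates. They do not cover the classifier obtained by interrupting the iterations and optimizing over $\mathcal S$.

**Earlier Warnings** Keeping only support vectors (Syed et al., 1999) is known to be risky when successive batches of data differ (Rüping, 2001). It is also known that pairwise searches can zigzag (Glasmachers, 2013), and that their number can grow linearly with $C$ (Kao et al., 2004). Our construction uses such a zigzag to make an identically distributed sample produce an unrepresentative set $\mathcal S$. We know of no earlier lower bound on the test error of LASVM.

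## 3. A Lower Bound on the Number of Epochs

**Theorem 1** *For every $\varepsilon\in(0,1/4)$ and $k_0\ge1$ there are positive constants $c,C_0,\tau_0$ with the following property. Given $C\ge C_0$ and $0<\tau\le\tau_0$, there are a kernel with $K(x,x)\le2$, a distribution, and a set of sample sizes $n$ of lower density at least $1-\varepsilon$. For each such $n$, the following assertions hold together with probability at least $1-\varepsilon$.*

i) *Every $\tau$-approximate SVM solution has test error at most $\varepsilon$.*

ii) *Run one epoch of LASVM. Continue with any further iterations, on any training examples and with one or more calls to REPROCESS each, which perform at most $c\,Cn/\tau$ free searches in total. The current classifier then has test error at most $\varepsilon$.*

iii) *After any such run, the finishing step returns a classifier with test error at least $1-\varepsilon$.*

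*In particular, (ii) and (iii) hold for LASVM with any number of epochs between $1$ and $c\,C/\tau$.*

Since $\varepsilon$ is arbitrary, the expected difference in the question of Bordes et al. can be as close to one as we like, for arbitrarily large samples from a single distribution.

### 3.1 The Distribution

A pattern $x=(z,u)$ is a point $z\in\mathbb R^2$ with an independent tag $u$, uniform on $[0,1]$. The kernel is

$$K(x,x')=z\cdot z'+\rho\,\mathbf 1\{u=u'\}.$$

This is the linear kernel with a ridge $\rho$ added to the diagonal of the kernel matrix. Choose a small $p\le1/10$, depending on $\varepsilon$ and $k_0$. Assume $\tau\le p^{10}/4$ and set

$$L=p^{-2},\qquad\gamma=4L\tau,\qquad\sigma=\frac{\tau}{LC},\qquad\rho=\frac{\tau}{C^2}.$$

Write the planar weight vector as $w=\sum_k\alpha_kz_k=(-r/\sigma,\ s)$. There are seven types of examples. The *level* of a type is the quantity $y-w\cdot z$.

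| Type | Label | Point $z$ | Probability | Level |
|---|---|---|---|---|
| $P_\pm$ | $+1$ | $(0,\pm1)$ | $p$ each | $1\mp s$ |
| $N_\pm$ | $-1$ | $(0,\pm1)$ | $p^4$ each | $-1\mp s$ |
| $A$ | $+1$ | $(\gamma\sigma,0)$ | $p^5$ | $1+\gamma r$ |
| $B$ | $-1$ | $(\sigma,1/2)$ | $\gamma p^5/2$ | $r-1-s/2$ |
| $E$ | $-1$ | $(L\sigma,-1/2)$ | the rest, at least $1-3p$ | $Lr-1+s/2$ |

### 3.2 The Mechanism

The following description is informal. Appendix A gives the proof.

Most examples have type $E$ and are easy to classify. The rare examples $B$ lie between them and the positive class. While $B$ supports the margin we have $r\approx2$, so every $E$ is far beyond the margin and is removed.

Each noisy example $N_\pm$ soon meets an example $P_\pm$ located at the same point, and one search saturates it. The first epoch therefore piles a mass of order $Cn$ on the types $P_\pm$.

The objective prefers to move this mass to $A$, but only by a violation of order $\gamma$. The transfer proceeds by searches of size $O(\gamma)$ and lasts for order $Cn/\gamma$ iterations. Each unit received by $A$ must be balanced by $\gamma$ units on $B$, which has enough room at this pace.

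The finishing step pursues the transfer until $B$ runs out of room. The examples $E$ would then take over, but none is left in $\mathcal S$. The decision function becomes positive on the whole support.

## 4. An Upper Bound on the Number of Epochs

The finishing step can only do harm when $\mathcal S$ contains a $\tau$-violating pair. Define a *complete iteration* as follows: pick a training example uniformly at random, call PROCESS, and repeat REPROCESS as long as it performs a clipped search. Theorem 1 allows such iterations after the first epoch. On its distribution, each of them performs at most one free search.

**Theorem 2** *Consider any $n$ training examples and any kernel with $K(x,x)\le2$. Let $0<\tau\le\min(1/2,C)$. Run complete iterations forever, from any state with $W\ge0$. The expected number of iterations that leave a $\tau$-violating pair in $\mathcal S$ is*

$$O\!\left(\frac{Cn}{\tau}\log\frac1\tau\right).$$

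Stop at a uniformly random iteration among the first $Mn$. The probability that the finishing step changes anything is then $O\big(C\log(1/\tau)/(M\tau)\big)$. For complete iterations, the worst case duration of the failure in Theorem 1 is thus of order $C/\tau$ epochs, up to the logarithm.

## 5. Discussion

### 5.1 Practical Significance

The constants of Theorem 1 are poor, and the theorem does not contradict the good results of LASVM on benchmark data. It shows that any explanation of these results needs assumptions on the distribution. A bounded kernel, a small SVM error, a large sample and an accurate online classifier are not enough, even together.

Omitting the finishing step is not a general remedy, since that step greatly reduces the error on several noisy data sets (Bordes et al., 2005, Figure 9). However, one pass over the removed examples *after* the finishing step would reveal the failure described here. The shrinking heuristic of Joachims (1999) includes a check of this kind.

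### 5.2 Theoretical Questions

Three restrictions remain.

- Theorem 1 excludes a set of sample sizes of upper density at most $\varepsilon$, because its proof averages over time. We do not know whether this exclusion is necessary.
- The ridge determines which of several examples of the same type is selected, and affects which are removed. We have not treated $\rho=0$.
- Theorem 2 does not count clipped searches. It remains open whether the same bound holds with exactly one REPROCESS per iteration and with reshuffled epochs.

## 6. Conclusion

For large $C$ and small $\tau$, the classifier returned by LASVM need not approach the SVM as the sample grows. On a fixed distribution and for most sample sizes, it is almost always wrong where the SVM is almost always right. Order $C/\tau$ epochs may be needed to escape this failure, and for complete iterations this duration is optimal up to a logarithmic factor.

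## Appendix A. Proof of Theorem 1

**Notations** Let $m_X$ be the total mass of type $X$. Let $n_X(t)$ count the examples of type $X$ in the seed and among the first $t$ arrivals. Types other than $E$ are called *hard*. We write $P_{\rm hi}$ and $P_{\rm lo}$ for the types $P_\pm$ with levels $1+|s|$ and $1-|s|$. A call to PROCESS is *void* when it performs no search.

Constants in $O(\cdot)$ are absolute, while terms $o(\cdot)$ may depend on all the parameters. We take $C_0\ge1000\,p^{-5}$, and enlarge it once below. Note that $L\ge100$, $\gamma\le p^8$, and

$$r=\sigma^2\,(m_B+Lm_E-\gamma m_A). \tag{2}$$

Three elementary facts will be used throughout.

- The gradient $g_k$ is the level of $k$ minus $\rho\alpha_k$, so it is within $\tau/10$ of that level. Two examples of the same type never form a $\tau$-violating pair. The top and the bottom have the largest room within their types.
- An example is not removed while another example of its type has mass. Indeed, their gradients are then strictly ordered in the way that defeats the removal test.
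- A search changes $Lr$ by at most $L^2\sigma^2C\le\tau/10$.

### A.1 Sizes of the Searches

Call a search *flat* when its pair is $(P_+,N_+)$ or $(P_-,N_-)$. All other searches are *ordinary*. In an ordinary search the second coordinates of the two points differ by at least $1/2$. Hence $1/4\le\kappa_{ij}\le5$.

**Proposition 3** *The ordinary searches of the first $t$ iterations satisfy $\sum\lambda\le33t$ and $\sum\lambda^2=O(t)$. During these iterations, $\|w\|^2=O(t)$ and*

$$m_A\le33t,\qquad|m_{P_\pm}-m_{N_\pm}|\le33t. \tag{3}$$

**Proof** Let $\Lambda$ and $F$ be the total sizes of the ordinary and flat searches. The linear part of $W$ is twice the negative mass, so $W\le2F+2\Lambda-\|w\|^2/2$. A flat search leaves $w$ unchanged and gains at least $2\lambda-\rho C^2\ge2\lambda-1$. An ordinary search gains at least $\lambda^2/8$ by (1). There are at most $2t$ searches, so

$$\tfrac18\sum\lambda^2+\tfrac12\|w\|^2\le2\Lambda+2t .$$

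Together with $\Lambda^2\le2t\sum\lambda^2$, this gives $\Lambda\le33t$ and the two quadratic bounds. Flat searches do not change the quantities in (3). ■

### A.2 The Retained Examples

Let $\mathcal G$ be the event on which the infinite sequence of arrivals has three properties.

1. The seed contains only types $P_\pm$ and $E$. Both $N_+$ and $N_-$ arrive before any $A$ or $B$.
2. We have $n_{N_\pm}(t)\le n_{P_\pm}(t)/4$ for all $t$.
3. For $X\in\{P_\pm,N_\pm,A\}$, we have $Cn_X(t)\ge200t$ whenever $n_X(t)\ge1$.

The first property fails with probability $O(k_0p)$. Among the arrivals at $(0,\pm1)$, the proportion of negative labels is a reverse martingale with mean at most $p^3$. By the maximal inequality, the second property fails with probability $O(p^3)$. Finally, $\inf_t\max(1,n_X(t))/t$ is almost surely positive, and is bounded below by a positive variable whose law depends only on $p$. Enlarging $C_0$ therefore ensures $\Pr(\mathcal G)\ge1-O(k_0p)$.

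**Proposition 4** *On $\mathcal G$, the first epoch removes no hard example, and no $N_\pm$ is ever the top. Once both types $N_\pm$ have arrived,*

$$g_{\max}\ge1+|s|-\tau/10,\qquad g_{\min}<1-|s|. \tag{4}$$

**Proof** Assume that no hard example has been removed so far. If type $P_+$ is present, (3) gives $m_{P_+}\le Cn_{N_+}+33t\le Cn_{P_+}/2$. Some $P_+$ thus has upward room at least $C/2$. Its gradient exceeds that of every $N_+$. Hence no $N_+$ is the top or is removed.

Suppose that type $N_+$ is present. If some $N_+$ is unsaturated, it has downward room and lies below the level of $P_+$. Otherwise

$$m_{P_+}\ge Cn_{N_+}-33t\ge Cn_{N_+}/2>0. \tag{5}$$

In both cases $g_{\min}$ is strictly below the level of $P_+$, so no $P_+$ is removed. The same arguments apply to the other sign, and prove (4).

Suppose now that no $N_+$ has arrived, so that there is no $A$. A removal step follows a search, hence $\alpha\ne0$. If $m_{P_+}=0$, all the positive mass lies on $P_-$, which forces $s\le0$. The level of $P_+$ then exceeds the gradient of any $P_-$ with mass. Again no $P_+$ is removed, and the same holds for $P_-$.

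Types $A$ and $B$ only appear when (4) holds. If $m_A=0$, then $r\ge0$ by (2), and the level of $A$ exceeds $g_{\min}$. If the level of $B$ is at least $g_{\max}$, then $r\ge2+|s|/2-\tau$. The level of $E$ then exceeds that of $B$ by $(L-1)r+s>1$, so $m_E=0$. Equation (2) gives $m_B>0$. Thus neither type is removed. ■

Almost surely on $\mathcal G$, for all large $t$, the following *room conditions* hold:

> (R) Each of the types $P_\pm,A$ has an example with upward room at least $L$. Some $B$ has downward room at least $L$. If the bottom is a $P_\pm$, its downward room is at least $L$.

The claim on upward rooms follows from (3). For $B$, equation (2) gives $m_B\le\gamma m_A+\|w\|/\sigma\le33\gamma t+o(t)$, which is eventually less than $Cn_B/2$. If the bottom is a $P_+$, then every $N_+$ is saturated. By (5), the mass of the bottom is at least $Cn_{N_+}/(2n_{P_+})\ge Cp^3/3\ge L$.

### A.3 The Extreme Examples

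**Proposition 5** *Assume (4) and (R).*

i) *If the top is a $B$, then $r\ge2+|s|/2-\tau$ and $m_E=0$.*

ii) *If the top is an $E$, then $Lr\ge2-\tau$.*

iii) *If the top is an $A$, then $r\le3$ and $|s|\le4\gamma$.*

iv) *If the bottom is a $B$, then $r\le2-|s|/2+\tau$.*

v) *If the bottom is an $E$, then $Lr\le3/2$. The bottom is never an $A$.*

vi) *If $r\ge3/2$ and $|s|\le Lr/3$, the level of $E$ exceeds all other levels by at least $1$.*

**Proof** The inequalities in (i), (ii) and (iv) follow by comparing the relevant level with (4). In case (i), an $E$ with mass would have upward room and a larger gradient than the top.

In case (iii), (4) gives $|s|\le\gamma r+\tau$. If $r>3$, then $B$ or $E$ has mass by (2). Its level is at least $r-1-|s|/2>1+\gamma r+\tau$, a contradiction.

If the bottom is an $E$, (4) gives $Lr\le2-|s|/2+\tau$. Comparison with $B$ gives $(L-1)r\le|s|+\tau$. Eliminating $|s|$ yields $Lr\le3/2$.

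If the bottom were an $A$, (4) would give $|s|\le\tau-\gamma r$, and so $r\le1/(4L)$. Comparison with $B$ would give $2+\gamma r\le r+|s|/2+\tau$, and so $r>1$.

Assertion (vi) can be read from the table, since the level of $E$ is then at least $5Lr/6-1$. ■

### A.4 The First Epoch

Call a state *calm* when every $N_\pm$ in $\mathcal S$ is saturated, $m_E=0$, $r\ge3/2$ and $|s|<L/2$. We show that most states are calm. The method is to list some rare events, and to show that a state which is not calm has a fair chance of producing one.

A search is *long* when its size is at least $1/25$. A search with violation at least $1/5$ is long unless one of its rooms is smaller than $1/25$.

**Proposition 6** *Almost surely on $\mathcal G$, the first $t$ iterations contain $O(p^4t)+o(t)$ searches of each of the following kinds:*

a) *searches that saturate an $N_\pm$;*

b) *long searches with $j$ of type $B$, starting from $r<7/4$;*

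c) *long searches with $j$ of type $E$, starting from $Lr\le3/2$;*

d) *long searches with $i$ of type $B$, starting from $r\ge12/5$.*

**Proof** We may ignore the finitely many iterations before (4) and (R) hold. A negative example only plays role $i$ as the top, and a positive example only plays role $j$ as the bottom. In particular an $N_\pm$ never loses mass, which proves (a). An $A$ never loses mass either.

Let $Q=\sigma^2(m_B-\gamma m_A)\le r$. When a $B$ loses mass, Proposition 5(i) gives $Q=r\ge2-\tau$. Hence $\min(Q,15/8)$ only decreases when an $A$ gains mass, by at most $33\gamma\sigma^2t$ in total. A search of kind (b) increases it by at least $(1-\gamma)\sigma^2/25$. There are therefore $O(\gamma t)+o(t)$ such searches.

Similarly, $B$ and $E$ only lose mass when $Lr\ge2-\tau$. The same argument applied to $\min(Lr,7/4)$ proves (c).

A search of kind (d) decreases $\max(Q,9/4)$ by at least $\sigma^2/25$. By Proposition 5(iv), this quantity only increases when a newly arrived $B$ is processed. By Proposition 3 and the Cauchy–Schwarz inequality, those searches have total size $O(\sqrt{t\,n_B(t)})=O(\sqrt\gamma\,t)+o(t)$. Since $\sqrt\gamma\le p^4$, this proves (d). ■

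**Proposition 7** *Almost surely on $\mathcal G$, all but $O(pt)+o(t)$ of the first $t$ iterations start in a calm state.*

**Proof** We use the following counting principle. Suppose that a class $\mathcal X$ of iterations is determined by their starting states. Suppose also that each such state designates a type of probability at least $q$, whose arrival would cause a certain event. The strong law for martingales with bounded increments shows that this event occurs at least $q|\mathcal X|-o(t)$ times. We omit the terms $o(t)$ below.

Each iteration is assigned to the first of the following classes whose condition its starting state satisfies.

*Class 1: the bottom is an $N_\pm$, or an $E$, or a $B$ with $r<7/4$.*

- If it is an $N_\pm$, the arrival of the matching $P_\pm$ causes a flat search. Its violation is almost $2$ and $\kappa_{ij}=2\rho$, so it saturates the bottom.
- If it is a $B$, the arrival of a $P_{\rm hi}$ causes a search with violation at least $2-r-\tau\ge1/5$. This search has kind (b).
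- If it is an $E$, a new $E$ has a gradient no larger than that of the bottom, and so no larger than that of any unsaturated $B$. Its violation with the top is at least $1/5$. The top is a $P_\pm$ or an $A$ by Proposition 5. The search has kind (c).

This class therefore contains $O(p^3t)$ iterations.

*Class 2: $|s|\ge L/2$.* By Proposition 5, the bottom is a $P_{\rm lo}$. The arrival of a $P_{\rm hi}$ causes an ordinary search of size at least $L/5$. Proposition 3 allows $O(t/L^2)$ such searches. This class also contains $O(p^3t)$ iterations.

*Class 3: the top is not an $E$, and either $r<3/2$ or some $N_\pm$ is unsaturated.*

The bottom is not a $B$. Indeed, we would then have $r\ge7/4$ and $|s|\le1/2+2\tau$, and an unsaturated $N_\pm$ would be lower. The bottom is therefore a $P_\pm$. Comparing it with $B$ gives $|s|\ge1/4$ when $r<3/2$. Comparing it with an unsaturated $N_\pm$ gives $|s|\ge1-\tau$. In either case the bottom is a $P_{\rm lo}$, and the top is a $P_{\rm hi}$ or a $B$.

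- Suppose that the top is a $P_{\rm hi}$, and let a $P_{\rm lo}$ arrive. PROCESS is void. REPROCESS performs a free search between the two types $P_\pm$, which leaves $|s|\le\tau$ and does not change $r$. Some $B$ or $N_\pm$ with downward room now has level at most $1/2+\tau$. The next iteration is thus in Class 1.
- Suppose that the top is a $B$. Then $r>3/2$, so some $N_\pm$ is unsaturated. Proposition 5(i) gives $r\ge12/5$ and $m_E=0$. Let a $P_{\rm hi}$ arrive. PROCESS performs a free search and leaves $|s|\le\tau$. REPROCESS then searches on a pair $(B,N_\pm)$. Either this search has kind (a) or (d), or it leaves $|s|<1/10$ with an unsaturated $N_\pm$. In the last case the next iteration is in Class 1.

This class therefore contains $O(p^2t)$ iterations.

*Class 4: the top is an $E$.*

Observe first that an $E$ only gains mass during iterations of Classes 1 to 3. In any other iteration, processing an $E$ is void, either because the top is an $E$ or by Proposition 5(vi). Moreover $Lr>3/2$ throughout that iteration, so the bottom is never an $E$.

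Hence $O(p^2t)$ searches give mass to an $E$. Their total size is $O(pt)$, by Proposition 3 and the Cauchy–Schwarz inequality. It follows that $O(pt)$ searches take mass from an $E$ while being long or making it massless.

Now let an $E$ arrive in Class 4. PROCESS is void, and REPROCESS takes mass from an $E$. Its violation is at least $1/5$. This follows from (4) and the level of $B$ when $r<7/4$, and from (4) and the level of $E$ otherwise. By (R), the search is long, or makes an $E$ massless, or has kind (a). Type $E$ has probability at least $1/2$, so this class contains $O(pt)$ iterations.

Outside the four classes, every $N_\pm$ is saturated, $r\ge3/2$, $|s|<L/2$, and the top is not an $E$. Proposition 5(vi) gives $m_E=0$, so the state is calm. ■

Let $\mathcal G_n$ be the event that $\mathcal G$ holds, that the state after $n$ iterations is calm, and that each $n_X(n)$ is within $10\%$ of $n$ times the probability of $X$. Proposition 7 and Fatou's lemma give

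$$\limsup_{t\to\infty}\frac1t\sum_{n\le t}\big(1-\Pr(\mathcal G_n)\big)=O(k_0p).$$

Choose $p$ such that this limit is at most $\varepsilon^2$ and $3p\le\varepsilon$. Then $\Pr(\mathcal G_n)\ge1-\varepsilon$ on a set of sample sizes of lower density at least $1-\varepsilon$.

The rest of the proof is deterministic. We assume that $\mathcal G_n$ holds and that $n$ is large, and we write $n_X=n_X(n)$. In particular,

$$n_B<\gamma n_A,\qquad n_A+n_B\le n_{N_\pm}/4 . \tag{6}$$

### A.5 The Later Epochs

**Proposition 8** *After the first epoch, and as long as $m_E=0$, every $N_\pm$ stays saturated and no hard example is removed. Each type $P_\pm$ has an example with upward room at least $L$ and an example with downward room at least $L$.*

**Proof** Let $d_\pm=m_{P_\pm}-m_{N_\pm}$. The equality constraint and the definition of $s$ give

$$d_++d_-=m_B-m_A,\qquad d_+-d_-=s+m_B/2 .$$

Since $W\ge0$, we have $\|w\|^2\le2C(n+2k_0)$, so $\|w\|=o(n)$. By (6), $|d_\pm|\le m_A+m_B+|s|\le Cn_{N_\pm}/2$. While the $N_\pm$ are saturated, this gives

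$$Cn_{N_\pm}/2\ \le\ m_{P_\pm}\ \le\ Cn_{P_\pm}/2 .$$

The claim on rooms follows, and so does (4). No $N_\pm$ can be the top, so they remain saturated. The last paragraph of the proof of Proposition 4 shows that no $A$ or $B$ is removed. ■

**Proposition 9** *There is $c>0$, depending only on $p$, such that the following holds until $c\,Cn/\tau$ free searches have been performed after the first epoch. We have $m_E=0$, $r\ge3/2$ and $|s|\le Lr/3$. Every PROCESS is void. At the end of each iteration, including the last one of the first epoch, $\mathcal S$ is exactly the set of hard examples.*

**Proof** We argue by induction, adding the hypothesis $m_A\le Cp^5n/8$. It gives $m_B\le\gamma m_A+o(n)\le Cn_B/2$ and $m_A\le Cn_A/2$. With Proposition 8, this establishes (4) and (R).

All hard examples are already in $\mathcal S$, and processing an $E$ is void by Proposition 5(vi). The set $\mathcal S$ always contains a $\tau$-violating pair $(A,P_{\rm lo})$, because $\gamma r\ge6L\tau$. Hence every REPROCESS performs a search, including the last one of the first epoch. Its removal step discards every $E$, again by Proposition 5(vi). In the later searches, $i$ has type $P_\pm$, $A$ or $B$, and $j$ has type $P_\pm$ or $B$. Three bounds remain to be preserved.

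*The bound on $r$.* Only the pairs $(B,P_\pm)$ and $(A,P_\pm)$ decrease $r$. The first requires $r\ge2-\tau$. The second requires $|s|\le4\gamma$ and, since $B$ is not below the bottom, $r\ge2-3|s|/2-\tau\ge2-7\gamma$. Thus $\min(r,2-8\gamma)$ never decreases.

*The bound on $s$.* Suppose that a search moves $s$ toward zero without crossing it. Then $|s|$ decreases by at least $\lambda/2$, while $Lr/3$ decreases by at most $L\sigma^2\lambda$. In any other case, the inequality $g_i\ge g_j$ after the search gives $|s|/2\le|r-2|+\gamma r+\tau$, and hence $|s|\le3r$.

*The bound on $m_A$.* A search whose top is an $A$ has $r\le3$ and $|s|\le4\gamma$. Its violation is at most $1$, so it is free by (R). If it starts from $r<2-9\gamma$, its bottom is a $B$, and it increases $\min(r,2-8\gamma)$ by $(1-\gamma)\sigma^2\lambda$. Such searches have total size at most $\sigma^{-2}$. The others have violation $O(\gamma)$ and size $O(\gamma)$. After $T$ free searches we thus have

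$$m_A\le33n+\sigma^{-2}+O(\gamma T).$$

Recall that $C\ge1000\,p^{-5}$ and $\gamma=4\tau/p^2$. This bound stays below $Cp^5n/8$ when $T\le c\,Cn/\tau$ and $c$ is a small multiple of $p^7$. ■

Each later iteration of standard LASVM therefore performs a single search. This justifies the last sentence of Theorem 1.

### A.6 The Three Classifiers

A test pattern almost surely has a new tag. If $\ell_E$ denotes the level of $E$, the decision function on test patterns of this type is

$$\hat y(E)=-1-\ell_E+b=-Lr-s/2+b .$$

**The SVM** There are more examples $E$ than positive examples, so the equality constraint leaves some $E$ unsaturated. In a $\tau$-approximate solution its gradient is at least $g_{\min}\ge b-\tau/2$, where the extremes are taken over the whole training set. Hence $\hat y(E)\le-1+\tau<0$. The test error is at most $3p\le\varepsilon$, which proves (i).

**Before the Finishing Step** Propositions 9 and 5(vi) give $\ell_E>g_{\max}\ge b$. Hence $\hat y(E)<0$, which proves (ii).

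**After the Finishing Step** The set $\mathcal S$ contains no $E$, so Proposition 8 applies throughout this step. At the end, $g_{\max}-g_{\min}\le\tau$. Together with (4), this gives $|s|\le\tau$, $g_{\min}<1$ and $b\ge1-2\tau$.

Suppose that $\gamma r>2\tau$. Every $A$ then has gradient larger than $g_{\min}+\tau$, and must be saturated. Equations (2) and (6) give $r\le\sigma^2C(n_B-\gamma n_A)<0$, a contradiction. Therefore $Lr\le2L\tau/\gamma=1/2$, and

$$\hat y(E)\ge\tfrac12-3\tau>0 .$$

Every test pattern of type $E$ is misclassified. The test error is at least $1-3p\ge1-\varepsilon$, which proves (iii). ■

## Appendix B. Proof of Theorem 2

Let $D=\max W-W(\alpha)$. This quantity never increases, and starts at most at $Cn$. Since $K(x,x)\le2$, we have $\kappa_{ij}\le8$, and a search of size $\lambda$ changes any difference of gradients by at most $8\lambda$.

An iteration that leaves a $\tau$-violating pair in $\mathcal S$ ends with a free search in REPROCESS. It suffices to count the iterations that end in this way.

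Consider the state after one of them, and let $(i,j)$ be its last pair. That search had size at least $\tau/8$. Hence $i$ has downward room at least $\tau/8$, $j$ has upward room at least $\tau/8$, and they share a gradient $\beta$.

For each training example $k$, let $v_k=|g_k-\beta|$. Let $h_k$ be its upward room if $g_k\ge\beta$, and its downward room otherwise. If $\alpha^*$ is optimal, concavity and the equality constraint give

$$D\le\sum_k(g_k-\beta)(\alpha^*_k-\alpha_k)\le\sum_kh_kv_k . \tag{7}$$

**Proposition 10** *If the next iteration picks an example $k$ with $v_k\ge4\tau$, it increases $W$ by at least $3\tau h_kv_k/(64C)$.*

**Proof** Assume $h_k>0$ and $g_k>\beta$. The case $g_k<\beta$ is symmetric, with $j$ in place of $i$. Let $\mu=\min(h_k,\tau/8)\ge h_k\tau/(8C)$.

As long as the searches of this iteration have total size less than $\mu$, the pair $(k,i)$ keeps both rooms. Its violation stays at least $v_k-8\mu\ge3v_k/4$. Neither example can then be removed, and REPROCESS cannot return without a search.

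Every search begun during this period has violation at least $3v_k/4$. This is clear for REPROCESS. It also holds for PROCESS, because an example outside $\mathcal S$ with upward room is positive and is paired with the bottom. If one of these searches is free, its size is at least $3\tau/8\ge\mu$.

These searches therefore reach a total size of at least $\mu$ before the iteration ends. By (1), they gain at least $3\mu v_k/8$. ■

The examples with $v_k<4\tau$ contribute at most $4\tau Cn$ to (7). When $D\ge8\tau Cn$, the next iteration thus decreases $D$ in expectation by at least

$$\frac{3\tau}{64Cn}\,(D-4\tau Cn)\ \ge\ \theta D,\qquad\theta=\frac{3\tau}{128Cn}.$$

Let $D_m$ be the value of $D$ after the $m$-th iteration that ends with a free search. Set $D_m=0$ if there is no such iteration or if this value is below $8\tau Cn$. Then $\mathbb E D_{m+1}\le(1-\theta)\,\mathbb E D_m$, and Markov's inequality gives

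$$\sum_{m\ge1}\Pr(D_m>0)\le\sum_{m\ge1}\min\left\{1,\frac{(1-\theta)^{m-1}}{8\tau}\right\}=O\!\left(\frac{Cn}{\tau}\log\frac1\tau\right).$$

Finally, each free search gains at least $\tau^2/16$ by (1). Once $D<8\tau Cn$, at most $128\,Cn/\tau$ further free searches can occur. ■
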